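# Causal Mixers and Matrix Multiplication: The Price of Causality as an Asymptotic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured matrices let sequence models mix $N$ tokens in sub-quadratic time. Language models also need the mixing matrix to be lower triangular for every setting of the weights. We ask: *how much does this requirement cost?* We work with linear layers that depend analytically on their weights, and measure cost by the size of exact linear circuits over $\mathbb C$.

We prove that a causal layer able to learn a linear space of patterns in *any one* of $H$ windows costs at least half the asymptotic rank of applying a pattern in *all* $H$ windows at once. For weight-tied Monarch convolutions this gives the exact exponent. Learning an arbitrary causal pattern on any one window of length $\sqrt N$ costs $O(N)$ if the layer need not be causal. It costs $N^{\omega/2+o(1)}$ if it must be, where $\omega$ is the exponent of matrix multiplication. Causality is free in the exponent for all tied families if and only if the asymptotic rank conjecture holds. If that conjecture fails, causal masking and universal causal parameterizations both have polynomial overhead.

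Unconditionally, for $4/3\le\sigma<2$, the worst-case cost of autoregressively decoding a causal matrix of cost $N^{\sigma+o(1)}$ is $N^{1+\sigma/2+o(1)}$. We also give an explicit causal Walsh–Hadamard convolution that runs in $O(N\log N)$ but needs $\Omega(N^{1.29})$ operations to decode, even approximately.

## 1 Introduction

Monarch Mixer (M2) [1] replaces attention by the generalized convolution $u\mapsto M_0^{-1}(M_1k\odot M_2u)$, where the $M_i$ are Monarch matrices. Its main theoretical obstacle is causality, because deleting the upper triangle of a structured matrix appears to destroy its fast algorithm. The authors avoid this with degree conditions on polynomial bases, under which the upper triangle cancels for every choice of weights.

That construction gives one causal family. Without causality much more is available: kaleidoscope matrices [2] form a single learnable family containing every matrix with a small, shallow circuit, at nearly the same cost. It is natural to want a causal counterpart, and to want a causal layer that trains quickly to also decode quickly. We show that both questions lead to the complexity of matrix multiplication and of tensors.

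**One Window Costs as Much as All.** Suppose a layer must be able to learn any causal pattern on any one window of $\sqrt N$ consecutive tokens. Each such pattern has at most $N$ entries. A non-causal layer can keep one dense block and route the chosen window to it. Theorem 3 gives the following costs.

| Requirement | Optimal cost |
|---|---|
| None | $O(N)$ |
| Causal for all weights | $N^{\omega/2+o(1)}$, at most $N^{9/8+o(1)}$ |
| Causal and evaluated token by token | $\Theta(N^{3/2})$ |

The middle row follows from our main result, Theorem 1. It allows every analytic parameterization and every algorithm, including algorithms that change with the weights. Theorem 2 turns it into an exact formula for weight-tied Monarch convolutions.

**Masking and Universality.** The formula shows that causality is free for all tied families exactly when the asymptotic rank conjecture is true (Theorem 4). In particular, a causal analogue of kaleidoscope matrices with overhead $N^{o(1)}$ would prove that conjecture, give $\omega=2$, and refute the set cover conjecture.

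**Decoding.** A causal matrix of cost $s\ge N$ can be decoded in $O(N\sqrt s)$ operations, and this exponent is optimal for $s\ge N^{4/3}$ (Theorem 5). At the order-2 Monarch budget $N^{3/2}$, the worst case over all causal matrices is $N^{7/4+o(1)}$. For layers of near-linear cost, counting parameters proves decoding lower bounds up to exponent $3/\omega$ and no further (Theorem 6).

**Summary.** The theorems below are unconditional as stated. However, our bounds on parallel cost show a polynomial overhead only if the relevant asymptotic ranks exceed their trivial values, for example if $\omega>2$. We do not prove that they do.

## 2 Preliminaries

**Cost Model.** A *linear circuit* is an acyclic graph with complex edge weights and distinct input and output nodes. It computes the matrix whose $(i,j)$ entry is the sum, over paths from input $j$ to output $i$, of the product of the weights. Let $L(A)$ be the least number of edges needed to compute $A$. Preprocessing of $A$ is free.

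A matrix is *causal* if it is lower triangular, and $\operatorname{tril}(A)$ is the lower-triangular part of $A$. A *decoder* is a linear circuit whose nodes carry times in $[N]$. Input $t$ and output $t$ have time $t$, and no edge goes backward in time. Let $D(A)$ be the least number of edges in a decoder for $A$. Memory is unrestricted. Differentiable nonlinear gates of bounded fan-in save at most a constant factor, since one can linearize at a regular input.

**Layers.** A *layer* is a set $\mathcal L$ of $N\times N$ matrices whose Zariski closure is irreducible. Its *cost* is $\max_{A\in\mathcal L}L(A)$. It is *causal* if all its members are.

The image of a rational map is a layer. So is the image of an analytic map on a connected open set of real weights, because analytic functions on such a set form an integral domain. This covers parameterizations built from sums, products, inverses, exponentials and softmax, including those in [1]. It excludes hard switches between separate families.

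A *general* member is one outside some proper closed subset of the closure. For an analytic parameterization, almost all weights give general members.

A *window* is an interval of positions. A layer *hosts* a linear space $\mathcal S$ of matrices in a window $W$ if there are $I,J\subseteq W$ such that $\mathcal S$ lies in the closure of $\{A[I,J]:A\in\mathcal L\}$. Nothing is required of the other entries.

**Rank.** The rank $R(\mathcal S)$ is the least $r$ for which there are fixed $U,V$ with
$$\mathcal S\subseteq\{U\operatorname{diag}(k)V:k\in\mathbb C^r\}.$$
This is the tensor rank of $(B,u)\mapsto Bu$. It is also the least width of a generalized convolution that expresses $\mathcal S$. The *asymptotic rank* is $\widetilde R(\mathcal S)=\lim_n R(\mathcal S^{\otimes n})^{1/n}$.

Write $I_H\otimes\mathcal S=\{I_H\otimes B:B\in\mathcal S\}$. For $\mathcal S=\mathbb C^{a\times b}$ this is the matrix multiplication tensor $\langle a,b,H\rangle$. We use the usual continuous exponent $\omega(a,b,c)$ [10, 11], with $\omega=\omega(1,1,1)$. It satisfies $\widetilde R(\langle t^a,t^b,t^c\rangle)=t^{\omega(a,b,c)}$, and bilinear algorithms attain it up to $t^{o(1)}$.

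The numerical consequences use two recent bounds: $\omega\le9/4$ [3], and $\omega(1,1,c)=2$ for $c\le1/2$ [4, 5].

By the *asymptotic rank conjecture* (ARC) we mean its general form: every complex $m\times m\times m$ tensor has asymptotic rank at most $m$. It implies $\omega=2$, and it contradicts the set cover conjecture [13, 14].

## 3 Causal Layers from Monarch Convolutions

### 3.1 Weight-Tied Monarch Convolutions

Let $r=R(\mathcal S)$. The members of $\mathcal S^{\otimes p}$ have the form
$$u\mapsto U^{\otimes p}\bigl(k\odot V^{\otimes p}u\bigr),$$
with $k$ in a fixed subspace. After zero-padding and a permutation of coordinates, $U^{\otimes p}$ and $V^{\otimes p}$ are order-$p$ Monarch matrices with identical $r\times r$ blocks. We therefore call $\mathcal S^{\otimes p}$ a *weight-tied Monarch convolution*.

### 3.2 Two Ways to Share a Block

Let $\mathcal S$ consist of $m\times m$ matrices. Take $H$ consecutive windows of length $2m$. Each window reads inputs from its first half and writes outputs to its second half.

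- The **shared layer** sums the input halves, applies $B\in\mathcal S$ once, and copies the result to every output half. It costs at most $2Hm+\max_BL(B)$. It is not causal when $H>1$.
- The **repeated layer** applies $B$ separately in each window. It is causal and costs $\max_BL(I_H\otimes B)$.

Both host $\mathcal S$ in every window.

### 3.3 A Fast Convolution That Is Slow to Decode

The repeated layer can be much cheaper than $H$ separate blocks.

**Proposition 1.** *Let $n$ be even and $N=4^n$. There is an explicit causal layer of cost $O(N\log N)$, consisting of one Walsh–Hadamard convolution between fixed selections and reorderings of coordinates, with the following property. Choose its kernel entries as independent random signs. With probability $1-o(1)$, every decoder whose matrix $\widehat A$ satisfies $\|\widehat A-A\|_F^2\le\|A\|_F^2/20$ has*
$$\Omega\bigl(N^{\log_46}/\log^{3/2}N\bigr)$$
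*edges. Here $\log_46>1.292$.*

The construction is the double product family of Cohn, Kleinberg, Szegedy and Umans [15], laid out in time. Appendix A.6 gives the proof.

## 4 Theoretical Analysis: Causality as Batching

We now show that, for tied families, no causal layer beats the repeated layer in the exponent. Full proofs are in Appendix A.

**A Lower Bound for Every Causal Layer.**

**Theorem 1.** *If a causal layer hosts $\mathcal S$ in each of $H$ disjoint windows, then its cost is at least $\frac12\widetilde R(I_H\otimes\mathcal S)$.*

The hypothesis allows a different weight setting for each window. No member of the layer needs to contain two of the patterns, and the windows may depend on the weights in unrelated ways.

The proof has three steps.

1. The derivative of a circuit in one edge weight has rank at most one. So a general tangent space of a layer of cost $s$ has rank at most $s$.
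2. Hosting $\mathcal S$ at special weights forces the tangent space at general weights to be at least as complex as $\mathcal S$, as measured by any point of Strassen's asymptotic spectrum. By irreducibility, this holds in all windows simultaneously.
3. Causality lets us remove the interactions between windows. One more convolution then separates their shared parameters, using a lemma from [3].

**The Exact Price.**

**Theorem 2.** *Fix $h\ge1$ and a space $\mathcal S\subseteq\mathbb C^{m\times m}$ that contains an invertible matrix. Consider layers on $2(hm)^n$ tokens that host $\mathcal S^{\otimes n}$ in each of the $h^n$ consecutive windows of length $2m^n$. As $n\to\infty$, the least cost of such a layer is*
$$\max\{\widetilde R(\mathcal S),hm\}^{n}\,2^{o(n)},$$
*and the least cost of such a causal layer is*
$$\widetilde R(I_h\otimes\mathcal S)^{n}\,2^{o(n)}.$$

Call a layer *$m$-complete* if it contains every causal matrix supported on $W\times W$, for every window $W$ of length $m$.

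**Theorem 3.** *Fix $0<\mu<1$ and let $m=\lfloor N^\mu\rfloor$.*

1. *There is an $m$-complete layer of cost $O(N+m^2)$.*
2. *The least cost of a causal $m$-complete layer is $N^{\omega(\mu,\mu,1-\mu)+o(1)}$.*
3. *A general member $A$ of any causal $m$-complete layer has $D(A)=\Omega(Nm)$. The optimal layer in part 2 can be chosen so that every member has $D(A)=O(Nm)$.*

## 5 Consequences for Masking and Decoding

### 5.1 Masking and Universal Causal Layers

Define
$$\mathrm{Mask}(N)=\max\{L(\operatorname{tril}A):A\in\mathbb C^{N\times N},\ L(A)\le N\}.$$
Let $\mathrm{Univ}(N)$ be the least cost of a causal layer on $N$ tokens that contains every causal $A$ with $L(A)\le N$.

**Theorem 4.**

1. *$\mathrm{Mask}(N)$ and $\mathrm{Univ}(N)$ are $\Omega(N^{\omega/2})$.*
2. *The two bases of the exponentials in Theorem 2 agree for all $\mathcal S$ and $h$ if and only if ARC holds.*
3. *If ARC fails, there is $\varepsilon>0$ such that $\mathrm{Mask}(N)$ and $\mathrm{Univ}(N)$ are $\Omega(N^{1+\varepsilon})$.*

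The hard matrices have circuits of depth $O(\log N)$. They therefore lie in the class that kaleidoscope matrices capture with polylogarithmic overhead. Part 3 applies in particular under the set cover conjecture.

### 5.2 Autoregressive Decoding

**Theorem 5.**

1. *If $L(A)\le s$ and $N\le s\le N^2$, then $D(\operatorname{tril}A)=O(N\sqrt s)$.*
2. *For $4/3\le\sigma<2$, there are causal matrices with $L(A)\le N^{\sigma+o(1)}$ and $D(A)=\Omega(N^{1+\sigma/2})$.*
3. *There are causal matrices with $L(A)\le N^{1+o(1)}$ and $D(A)=\Omega(N^{3/\omega})$, which is $\Omega(N^{4/3})$.*

Given fast matrix multiplication, Theorem 5 is elementary. Its lower bounds count parameters window by window. The next theorem shows that this count cannot be improved for near-linear layers.

The *capacity* of a layer is
$$\operatorname{cap}(\mathcal L)=\max\ \sum_h\dim\overline{\{A[W_h,W_h]:A\in\mathcal L\}},$$
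where the maximum is over collections of disjoint windows. A parameter is counted once in each window where it acts.

**Theorem 6.** *Let $\mathcal L$ be a causal layer of cost $s$ on $N$ tokens. A general member satisfies $D(A)\ge\operatorname{cap}(\mathcal L)$, and*
$$\operatorname{cap}(\mathcal L)\le(2s)^{3/\omega}\ln^2(eN).$$
*The largest capacity exponent among causal layers of cost $N^{1+o(1)}$ is exactly $3/\omega$.*

## 6 Related Work

**Causal Structured Matrices.** M2 [1] gives sufficient conditions for causality. Choromanski et al. [18] apply fast masks to low-rank attention, and Dao and Gu [19] relate bounded-state decoding to semiseparable matrices. These works concern particular families, whereas Theorem 1 covers all causal layers.

Ordinary convolutions have quasilinear decoders [16, 17]. Proposition 1 shows that this does not extend to causal generalized convolutions. Theorem 5(1) is the usual chunked evaluation. The gap between batched and one-at-a-time matrix-vector products, which underlies Theorem 5(2–3), is classical; see [10, 20].

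**Tensors.** Strassen [8] bounded $\omega$ using tensors whose blocks share one leg. Lemma 4 is the separation lemma of OpenAI [3], with polynomial multiplication in place of a cyclic group; see also the expositions [4, 6]. Lemma 1 is due to Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam [9]. Lemma 2 is a standard differentiation argument, and the geometric part of Lemma 3 is Whitney's generic condition (a) [21].

What is new here, to our knowledge, is the passage from an arbitrary nonlinear causal layer to a batched tensor. The exact costs, the equivalence with ARC and the capacity bound follow from it.

## 7 Discussion and Conclusion

M2 obtains causality through cancellation inside its Monarch factors. Theorem 3 shows that cancellation can be polynomially cheaper than any circuit wired forward in time. It also shows that the best saving on dense windows is exactly the saving of fast matrix multiplication, and that a decoder cannot keep it.

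Three limitations remain.

- Irreducibility is needed. A hard switch that selects one window evades Theorem 1.
- Apart from Proposition 1, the upper bounds that use cancellation are asymptotic and may have very large constants.
- We do not determine the worst-case decoding exponent at near-linear cost. It lies between $3/\omega$ and $3/2$.

The introduction of [22] reports a claimed lower bound that excludes $\omega(1,1,c)=2$ for $c>1/2$. We have neither checked nor used it. It would imply $\omega>2$, and Theorem 4(1) would then give a polynomial overhead for masking and universality with no hypothesis.

## Appendix A: Missing Details from Sections 3–5

### A.1 Background and Notation

We identify a matrix space with spanning list $S_1,\dots,S_d$ with the tensor $\sum_a x_a\,z^\top S_ay$. Different spanning lists give tensors that restrict to each other.

A *spectral point* is a nonnegative function $\lambda$ on tensors that is additive under $\oplus$, multiplicative under $\otimes$, monotone under restriction, and equal to $1$ on $xyz$. In particular $\lambda\le R$. It is also subadditive under sums, because a sum is a restriction of the direct sum. Write $\lambda(I_H)$ for its value on the space $\mathbb CI_H$.

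We use three standard results.

- **Spectral duality [7].** $\widetilde R(T)=\max_\lambda\lambda(T)$.
- **Asymptotic sum inequality [7, 12].** $\sum_i(a_ib_ic_i)^{\omega/3}\le\widetilde R\bigl(\bigoplus_i\langle a_i,b_i,c_i\rangle\bigr)$.
- **Generic smoothness.** A dominant morphism of irreducible complex varieties has surjective differential on a dense open set of smooth points that map to smooth points.

**Lemma 1 ([9]).** *For each $\lambda$ and $c$, the set $\{T:\lambda(T)\le c\}$ is Zariski closed in every fixed tensor format. The same holds in every Grassmannian of matrix spaces.*

*Proof.* Let the format have dimension $M$, and let $T$ lie in the closure of this set. A linear form that vanishes on $S^{\otimes n}$ for all $S$ in the set is a polynomial in $S$, so it also vanishes on $T^{\otimes n}$. Hence $T^{\otimes n}$ is a linear combination of such powers.

These powers span a space of dimension at most $(n+1)^M$. Therefore $\lambda(T)^n\le(n+1)^Mc^n$. Now let $n\to\infty$. For a Grassmannian, apply this to the standard bases on its affine charts. ∎

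In particular, $\lambda$ cannot increase when we rescale variables and take a limit.

### A.2 Proof of Theorem 1

**Lemma 2.** *Let $X$ be the closure of a layer of cost $s$. For general $A\in X$, the tangent space satisfies $R(T_AX)\le s$.*

*Proof.* After isolated internal nodes are removed, there are finitely many circuit graphs with at most $s$ edges. Each defines a polynomial map $\pi$ from edge weights to matrices. Since $X$ is irreducible, for one graph the image of $\pi$ meets $X$ in a dense set. Some irreducible component $Z$ of $\pi^{-1}(X)$ then dominates $X$.

By generic smoothness, a general $A$ equals $\pi(w)$ for some $w\in Z$ with $T_AX=d\pi_w(T_wZ)$. So $T_AX$ lies in the span of the matrices $\partial\pi/\partial w_e$.

A path uses the edge $e$ at most once. Hence $\partial\pi/\partial w_e=u_ev_e^\top$, where $v_e$ lists the path sums from the inputs to the tail of $e$, and $u_e$ lists the path sums from its head to the outputs. ∎

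**Lemma 3.** *Let $Y$ be an irreducible variety of matrices containing a linear space $\mathcal S$, and let $c<\lambda(\mathcal S)$. Then $\lambda(T_yY)>c$ for general $y\in Y$.*

*Proof.* The difficulty is that $\mathcal S$ may lie in the singular locus of $Y$.

Take the closure of $\{(y,T_yY):y\text{ smooth}\}$ in the product of $Y$ with a Grassmannian, and resolve its singularities. This gives a smooth irreducible variety $Y'$, a proper birational map $\rho:Y'\to Y$, and a morphism $\tau$ from $Y'$ to the Grassmannian. On a dense open set, $\tau(y')=T_{\rho(y')}Y$.

The condition
$$d\rho(T_{y'}Y')\subseteq\tau(y')$$
is closed and holds on that open set. It therefore holds everywhere.

Since $\rho$ is surjective, some component $Z$ of $\rho^{-1}(\mathcal S)$ dominates $\mathcal S$. At a general $y'\in Z$, generic smoothness gives $d\rho(T_{y'}Z)=\mathcal S$. Thus $\mathcal S\subseteq\tau(y')$, and so $\lambda(\tau(y'))>c$.

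By Lemma 1, this last inequality defines an open subset of $Y'$. The subset is nonempty, hence dense. ∎

**Lemma 4 (after [3]).** *Let $\mathcal T$ be a space of block lower-triangular matrices with $H$ diagonal blocks, which may be rectangular. Let $\mathcal T_h$ be its projection to block $h$. Then*
$$\sum_{h=1}^H\lambda(I_H\otimes\mathcal T_h)\le(2H-1)\,\lambda(\mathcal T).$$

*Proof.* Scale row block $h$ by $\epsilon^h$ and column block $h$ by $\epsilon^{-h}$, and let $\epsilon\to0$. The limit is a tensor
$$T=\sum_hT_h(x,y_h,z_h),$$
where $T_h$ represents $\mathcal T_h$. By Lemma 1, $\lambda(T)\le\lambda(\mathcal T)$.

Multiply by the convolution tensor $\sum_{g,v\in[H]}x_gy_vz_{g+v}$, which has rank $2H-1$. The product is
$$\sum_{h,g,v}T_h(x_g,\ y_{h,v},\ z_{h,g+v}),$$
where each symbol now denotes a vector of variables.

Scale $x_g$ by $\epsilon^{g^2}$, $y_{h,v}$ by $\epsilon^{h^2+2hv}$, and $z_{h,w}$ by $\epsilon^{-2hw}$. The term indexed by $(h,g,v)$ acquires the factor $\epsilon^{(g-h)^2}$. The limit is therefore
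$$\sum_h\sum_vT_h(x_h,\ y_{h,v},\ z_{h,h+v})\ \cong\ \bigoplus_h\,(I_H\otimes\mathcal T_h).$$
Apply Lemma 1 and additivity. ∎

*Proof of Theorem 1.* Let $X$ be the closure of the layer and $s$ its cost. Number the windows from left to right. Let $\pi_h$ extract the submatrix that hosts $\mathcal S$ in window $h$. Then $Y_h=\overline{\pi_h(X)}$ is irreducible and contains $\mathcal S$.

Fix $\lambda$ and $c<\lambda(\mathcal S)$. Each of the following holds for general $A\in X$:

- $R(T_AX)\le s$, by Lemma 2.
- $\pi_h(T_AX)=T_{\pi_h(A)}Y_h$, by generic smoothness.
- $\lambda(T_{\pi_h(A)}Y_h)>c$, by Lemma 3.

Since $X$ is irreducible, one point $A$ satisfies all of these for every $h$.

All matrices in $T_AX$ are lower triangular. Restricting to the hosting rows and columns therefore gives a block lower-triangular space. Lemma 4 yields
$$H\,\lambda(I_H)\,c\le(2H-1)s.$$
Let $c\to\lambda(\mathcal S)$ and maximize over $\lambda$. We obtain $\widetilde R(I_H\otimes\mathcal S)\le(2-1/H)s$. ∎

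For $H=1$ the proof does not use causality. Thus any layer that hosts $\mathcal S$ costs at least $\widetilde R(\mathcal S)$.

### A.3 Proofs of Theorems 2 and 3

**Lemma 5.** *If $\mathcal T\subseteq\mathbb C^{b\times b}$ contains an invertible matrix, then every member of $\mathcal T^{\otimes n}$ has a circuit of size at most $\widetilde R(\mathcal T)^n2^{o(n)}$.*

*Proof.* Fix $\delta>0$. Choose $q$ with $r=R(\mathcal T^{\otimes q})\le(\widetilde R(\mathcal T)+\delta)^q$. Invertibility gives $r\ge b^q$, so the factors $U,V$ can be padded to size $r\times r$.

Let $p=\lceil n/q\rceil$. Each of $U^{\otimes p}$ and $V^{\otimes p}$ is a product of $p$ permuted block-diagonal matrices, each with at most $r^{p+1}$ nonzero entries. So members of $\mathcal T^{\otimes pq}$ have circuits of size $O(pr^{p+1})$ and depth $O(p)$.

Every member of $\mathcal T^{\otimes n}$ is a submatrix of a member of $\mathcal T^{\otimes pq}$. Finally, $\delta$ was arbitrary. ∎

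*Proof of Theorem 2.* Up to permuting rows and columns,
$$I_{h^n}\otimes\mathcal S^{\otimes n}=(I_h\otimes\mathcal S)^{\otimes n}.$$
In the causal case, Theorem 1 gives the lower bound. The repeated layer and Lemma 5 give the upper bound.

Without causality, the shared layer and Lemma 5 give the upper bound. The case $H=1$ above gives the lower bound $\widetilde R(\mathcal S)^n$. Also, each of the $(hm)^n$ hosting rows is nonzero in a general member, and each nonzero row needs an edge into its output. ∎

**Lemma 6.** *A general member of a causal layer satisfies $D(A)\ge\operatorname{cap}(\mathcal L)$.*

*Proof.* In a decoder, a path from an input in a window $W$ to an output in $W$ uses only nodes with times in $W$. The subgraph on these nodes therefore computes $A[W,W]$. Disjoint windows give disjoint edge sets, so
$$D(A)\ge\sum_hL(A[W_h,W_h]).$$

The matrices with $L<d$ lie in finitely many varieties of dimension less than $d$. If the layer's projection to $W_h$ has dimension $d_h$, a general member therefore has $L(A[W_h,W_h])\ge d_h$. ∎

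*Proof of Theorem 3.*

(1) Use the matrices $A_{ij}=d_i\,B_{i\bmod m,\,j\bmod m}\,d'_j$ with arbitrary $B,d,d'$. They cost $O(N+m^2)$. Taking $d=d'$ to be the indicator of a window gives every matrix supported on it.

(2) The lower-left corner of each window hosts $\mathbb C^{a\times a}$, where $a=\lfloor m/2\rfloor$. By Theorem 1, the cost is at least
$$\tfrac12\widetilde R(\langle a,a,\lfloor N/m\rfloor\rangle)=N^{\omega(\mu,\mu,1-\mu)-o(1)}.$$

For the upper bound, let $P$ be supported on the band $0\le i-j<m$, with $P_{ij}$ an arbitrary function of $(i\bmod m,\ i-j)$. Take the layer of all matrices $\operatorname{diag}(d)\,P\operatorname{diag}(d')$. It is causal. It is $m$-complete because distinct causal entries within one window have distinct labels $(i\bmod m,\ i-j)$.

After padding $N$ to a multiple of $m$,
$$P=I\otimes B_0+(Z\otimes I)(I\otimes B_1),$$
where $Z$ is the shift and $B_0,B_1$ are $m\times m$. Applying $P$ takes two matrix products of shape $\langle m,m,\lceil N/m\rceil\rangle$. With its left factor fixed, a bilinear algorithm is a linear circuit. This gives the claimed cost.

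(3) The capacity is at least $\lfloor N/m\rfloor\,m(m+1)/2\ge Nm/4$, so Lemma 6 applies. The banded layer above can be decoded directly with at most $Nm$ edges. ∎

### A.4 Proof of Theorem 4

Suppose the shared layer for $\mathcal S$ and $H$ fits in $N$ tokens, and its circuit from Section 3.2 has at most $N$ edges. We claim that
$$\min\{\mathrm{Mask}(N),\mathrm{Univ}(N)\}\ge\tfrac12\widetilde R(I_H\otimes\mathcal S).\tag{1}$$

Masking the shared layer gives a linear space of causal matrices, which still hosts $\mathcal S$ in every window. Theorem 1 then gives the bound for $\mathrm{Mask}$.

For $\mathrm{Univ}$, disconnect all windows but one in the shared circuit. This gives a causal matrix with $L\le N$ that carries any chosen $B\in\mathcal S$ in any chosen window. A universal layer contains all these matrices, so Theorem 1 applies again.

*Part 1.* Take $\mathcal S=\mathbb C^{m\times m}$ and $H=m=\lfloor\sqrt{N/3}\rfloor$. The shared circuit has $3m^2\le N$ edges, and (1) gives $m^\omega/2$.

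*Part 2.* We always have $\widetilde R(I_h\otimes\mathcal S)\ge\max\{\widetilde R(\mathcal S),hm\}$. The tensor $I_h\otimes\mathcal S$ has format $\dim\mathcal S\times hm\times hm$, and $\dim\mathcal S\le\widetilde R(\mathcal S)$. So ARC gives equality.

Conversely, suppose an $m_0\times m_0\times m_0$ tensor $T$ has $\rho=\widetilde R(T)>m_0$. Choose $\lambda$ with $\lambda(T)=\rho$.

The tensor $\langle2,2,2\rangle$ is the product of the three orientations of $\mathbb CI_2$, and $\lambda(\langle2,2,2\rangle)\ge2$. So one orientation has value greater than $1$. Relabel the legs of both $T$ and $\lambda$ so that $\lambda(I_2)>1$.

View $T$ as a matrix space $\mathcal T$, and put
$$\mathcal S=\mathcal T^{\otimes q}+\mathbb CI,\qquad m=m_0^q.$$
By spectral duality and subadditivity, $\widetilde R(\mathcal S)\le\rho^q+m_0^q$. For large $q$,
$$\widetilde R(I_2\otimes\mathcal S)\ge\lambda(I_2)\rho^q>\max\{\rho^q+m_0^q,\ 2m_0^q\}\ge\max\{\widetilde R(\mathcal S),2m\}.$$
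Hence the two bases differ for $h=2$.

*Part 3.* For this $\mathcal S$, let $\beta=\widetilde R(I_2\otimes\mathcal S)$. Choose $\gamma$ with $\max\{\widetilde R(\mathcal S),2m\}<\gamma<\beta$, and set $n=\lfloor\log_\gamma N\rfloor$.

By Lemma 5, for large $N$ the shared layer for $\mathcal S^{\otimes n}$ and $H=2^n$ has length and circuit size at most $N$. Now (1) gives
$$\beta^n/2=\Omega\bigl(N^{\log\beta/\log\gamma}\bigr).\qquad∎$$

### A.5 Proofs of Theorems 5 and 6

*Proof of Theorem 5.*

(1) Split time into chunks of length $m=\lceil\sqrt s\rceil$. At the start of each chunk, run a copy of the circuit for $A$ on the earlier inputs, with the remaining inputs set to zero. This gives the contribution of all earlier chunks. Add contributions from within the chunk directly. The total size is $O(Ns/m+Nm)=O(N\sqrt s)$.

(2) Apply Theorem 3 with $\mu=\sigma/2$. Since $1-\mu\le\mu/2$, we have $\omega(\mu,\mu,1-\mu)=2\mu=\sigma$.

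(3) Take the repeated layer with $\mathcal S=\mathbb C^{m\times m}$ and $H=m=\lfloor(N/2)^{1/\omega}\rfloor$. It fits in $N$ tokens, costs $N^{1+o(1)}$, and has capacity at least $m^3$. Apply Lemma 6. ∎

*Proof of Theorem 6.* The decoding bound is Lemma 6, and the layer just constructed attains capacity exponent $3/\omega$. It remains to prove the upper bound.

Let $X$ be the closure of the layer. Fix disjoint windows whose projections have dimensions $d_h\ge1$. For general $A\in X$, we have $R(T_AX)\le s$, and the projection $\mathcal T_h$ of $T_AX$ to window $h$ has dimension $d_h$.

Let triangular groups act on the rows and on the columns of window $h$. By the Borel fixed point theorem, the orbit closure of $\mathcal T_h$ in the Grassmannian contains a fixed space. Such a space is spanned by the matrix units in a Young diagram with $d_h$ cells.

Let $a_h\times b_h$ be a rectangle of largest area $v_h$ in this diagram. Row $i$ has at most $v_h/i$ cells, so
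$$d_h\le v_h\ln(eN).$$
By Lemma 1, $\lambda(\mathcal T_h)\ge\lambda(\mathbb C^{a_h\times b_h})$ for every $\lambda$.

Relabel the areas so that $v_1\ge v_2\ge\cdots$. Apply Lemma 4 to the $j$ windows with the largest areas, taken in their order in time. Spectral duality gives
$$\widetilde R\Bigl(\bigoplus_{h\le j}\langle a_h,b_h,j\rangle\Bigr)\le2js.$$

The asymptotic sum inequality yields $j\,(jv_j)^{\omega/3}\le2js$. Hence $v_j\le(2s)^{3/\omega}/j$. There are at most $N$ windows, so summing over $j$ gives
$$\sum_hd_h\le(2s)^{3/\omega}\ln^2(eN).\qquad∎$$

### A.6 Proof of Proposition 1

**Construction.** Let $G=(\mathbb F_2^2)^n$, so $|G|=N$. For $S\subseteq[n]$, let $X_S$ be the set of elements whose nonzero coordinates are exactly those in $S$. Let the kernel $k:G\to\mathbb C$ be supported on $X_{[n]}$.

Use one window for each $S$ with $|S|=n/2$. Its first half is indexed by $X_S$ and its second half by $X_{\bar S}$. There are $H=\binom n{n/2}$ windows, each of length $2m$ with $m=3^{n/2}$. They fit because $2Hm\le(2\sqrt3)^n\le N$.

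Place the first-half inputs at their indices in $G$, with zeros elsewhere. Convolve with $k$ over $G$, and read the second-half outputs at their indices. All other outputs are zero. This takes two Walsh–Hadamard transforms and one diagonal matrix, so it costs $O(N\log N)$.

For $x\in X_S$ and $y\in X_{\bar{S'}}$, the matrix entry is $k(x+y)$. It can be nonzero only if $S\cup\bar{S'}=[n]$, which forces $S=S'$. So the layer is causal.

When $S=S'$, addition is a bijection from $X_S\times X_{\bar S}$ to $X_{[n]}$. With a random sign kernel, each window therefore contains a uniformly random $m\times m$ sign matrix, and $\|A\|_F^2=Hm^2$.

**Lower bound.** Let $c=\lfloor\varepsilon m^2/n\rfloor$ for a small constant $\varepsilon>0$. There are $2^{O(cn)}$ circuit graphs with $m$ inputs, $m$ outputs and at most $c$ edges.

For each graph, the real parts of the $m^2$ entries are polynomials of degree at most $c$ in $2c$ real variables. We use Warren's bound in the form that allows zero signs [23]: $M\ge\ell$ real polynomials of degree at most $d$ in $\ell$ variables have at most $(8edM/\ell)^\ell$ sign patterns. So all these circuits together produce $2^{O(cn)}$ sign patterns.

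By Hoeffding's inequality, a fixed pattern agrees with a random sign matrix in at least $90\%$ of the entries with probability at most $e^{-0.32m^2}$. A wrong or zero sign contributes at least $1$ to the squared error.

Take a union bound over the patterns and the $H\le2^n$ windows. For small $\varepsilon$, with probability $1-o(1)$, no window's block is approximated within squared error $m^2/10$ by a circuit with at most $c$ edges.

If $\|\widehat A-A\|_F^2\le Hm^2/20$, then at least $H/2$ blocks have squared error at most $m^2/10$. As in Lemma 6, these blocks use disjoint edges of the decoder. Its size is therefore at least
$$Hc/2=\Omega\bigl(6^n/n^{3/2}\bigr)=\Omega\bigl(N^{\log_46}/\log^{3/2}N\bigr).\qquad∎$$
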